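# Tight Bounds for Exploration Policy Creation

Claude

*Autonomous unpublished manuscript*

## Abstract

Several algorithms for reward-agnostic and reward-free exploration first learn an exploration policy in a *pilot* phase and then sample from it. Ridel and Cohen (2026) shortened the pilot to $\widetilde O(S^2AH^4/\epsilon)$ episodes. We determine how much further it can be shortened. The optimal length is $\widetilde\Theta(SAH^2/\epsilon)$, and any shorter pilot forces a sampling phase that is exponential in $H$. The coverage guarantee of Ridel and Cohen at significance level $\omega$ costs $\widetilde\Theta(H/\omega)$ episodes, a factor $SH$ below their bound. Both lower bounds allow history-dependent exploration policies. We match them with a single *Markov* policy, learned in polynomial time, whose coverage is minimax optimal up to a constant. In contrast, converting a given mixture of two policies into a Markov policy requires $\Omega(SH/\omega)$ episodes, a factor $S$ more than creating a Markov exploration policy from scratch.

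## 1. Introduction

An agent that explores before its reward is specified needs data on every part of the environment that a policy might use. A convenient way to collect such data is to learn one exploration policy and then run it unchanged. The second phase can be parallelized, needs no feedback, and yields independent trajectories. All adaptivity is confined to the first phase, whose cost is the subject of this paper. We work with tabular MDPs with $S$ states, $A$ actions and horizon $H$.

**Pilot phases.** Jin et al. (2020) used this design for reward-free exploration (RFE), where the data must serve every reward. Li et al. (2024) used it for reward-agnostic exploration (RAE), where the data must serve a fixed finite class, and obtained the optimal leading term $\widetilde O(SAH^3/\epsilon^2)$. The pilot contributes the low-order term in these bounds. Ridel and Cohen (2026) reduced it by running one online MDP algorithm on rewards inversely proportional to visit counts. They left open how small the term can be.

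**Markov policies and mixtures.** Ridel and Cohen motivate their algorithm by a log-barrier program whose solution is a single Markov policy. Their algorithm, like the two earlier ones, returns a mixture, meaning that one iterate is drawn at the start of each episode. Every mixture has a Markov equivalent (Derman and Strauch, 1966), but that policy depends on the unknown dynamics.

**Additional related work.** Zhang et al. (2024) removed the low-order term from the total sample complexity for one known reward, and Chen and Zhang (2026) did so for finitely many known rewards. Their algorithms adapt throughout and do not produce a reward-independent exploration policy. Al-Marjani et al. (2023) and Amortila et al. (2024) learn covering strategies at costs at least quadratic in $S$. Exponential lower bounds are known for passive data collection (Xiao et al., 2022) and for few rounds of adaptivity (Barnea et al., 2026). Our lower bounds allow any number of rounds and limit the number of adaptive episodes.

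| Task | Source | Upper bound | Lower bound | Output |
|---|---|---|---|---|
| Pilot | Jin et al. | $S^4AH^7/\epsilon$ | | mixture |
| | Li et al. | $S^4A^4H^6/\epsilon$ | | mixture |
| | Ridel and Cohen | $S^2AH^4/\epsilon$ | | mixture |
| | **This paper** | $SAH^2/\epsilon$ | $SAH^2/\epsilon$ | Markov |
| Coverage | Ridel and Cohen | $SH^2/\omega$ | | mixture |
| | **This paper** | $H/\omega$ | $H/\omega$ | Markov |
| Conversion | **This paper** | $SAH/\omega$ | $SH/\omega$ | Markov |

*Table 1. Episodes needed for the three tasks of Section 3, without constants and logarithms.*

**Our contributions.** First, we give an **algorithm** that learns a Markov exploration policy at the costs in Table 1. It rests on a holdout test that keeps planning optimistic under adaptively chosen rewards, and on a multiplicative guarantee for behavior cloning. Second, we prove **three lower bounds**. Two match the algorithm up to logarithms, and the third matches it when $A$ is bounded.

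**Our focus.** We study worst-case, time-inhomogeneous MDPs and do not optimize constants. The lower bounds need a horizon at least logarithmic in the other parameters.

## 2. Preliminaries

Let $X$ be the set of triples $x=(s,a,h)$, and let $d=|X|=SAH$. The next-state distribution $P_x$ and the initial distribution are unknown. An episode visits triples $x_1,\dots,x_H$. Rewards are functions $r:X\to[0,1]$, with value functions $V_h^\pi$ and $V_h^\star$. A policy is $\epsilon$-optimal if $\mathbb E[V_1^\star(s_1)-V_1^\pi(s_1)]\le\epsilon$.

Policies may be randomized and history-dependent. A policy is *Markov* if its action distribution depends only on $(s,h)$. The occupancy $\mu^\pi(x)$ is the probability that $\pi$ visits $x$. We write $P_xv$ and $\operatorname{Var}_x(v)$ for the mean and variance of $v$ under $P_x$.

**Stopped episodes.** Given rates $\lambda:X\to[0,1]$, a *$\lambda$-stopped episode* halts with probability $\lambda(x)$ immediately after visiting $x$. The learner simulates this by discarding the rest of an ordinary episode. Let $\nu^{\pi,\lambda}(x)$ be the probability that the stopped episode visits $x$. The probability of halting is
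$$\kappa^{\pi,\lambda}=\sum_x\nu^{\pi,\lambda}(x)\lambda(x)=1-\mathbb E_\pi\prod_{h=1}^H\bigl(1-\lambda(x_h)\bigr).$$
Decreasing $\lambda$ can only increase $\nu^{\pi,\lambda}$.

## 3. Problem Formulation and Main Results

A learner interacts adaptively for $T$ episodes, without rewards, and returns a policy $\pi_{\exp}$ with occupancy $\mu$. We consider three requirements.

**Pilot.** After $N$ further episodes of $\pi_{\exp}$, the learner must return an $\epsilon$-optimal policy for each reward in a fixed class of size $M$ (RAE), or for every reward (RFE).

**Coverage.** For a level $\omega>0$ and a slack $\Gamma\ge1$,
$$\max_\pi\sum_x\frac{\mu^\pi(x)}{\mu(x)+\omega}\le\Gamma\,SAH.\tag{1}$$
Splitting the sum according to whether $\mu(x)>\omega$ gives, up to a factor of two, the two inequalities in Theorem 4.2 of Ridel and Cohen. Their $\Gamma$ is a squared logarithm.

**Conversion.** The learner is given a policy $\pi$. It must return a Markov policy with $\mu(x)\ge\mu^\pi(x)/\Gamma$ whenever $\mu^\pi(x)\ge\omega$.

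### 3.1 Main results

Our upper bounds use the *clipped coverage*
$$\operatorname{Cov}_B(\pi_{\exp})=\max_\pi\ \mathbb E_\pi\left[\min\left\{B,\ \sum_{h=1}^H\frac1{\mu(x_h)}\right\}\right].$$
Without clipping, the log-barrier optimum has coverage at most $SAH$ (Ridel and Cohen, Section 3.3). When the initial distribution and all transitions are uniform, every policy has $\operatorname{Cov}_B\ge\min\{B,SAH\}$.

**Proposition 3.1.** *There is a universal constant $C_1\ge1$ such that, for every integer $B\ge1$ and $\delta\in(0,1)$, Algorithm 1 uses $O(B\log^3(2dB/\delta))$ episodes and returns a Markov policy satisfying*
$$\operatorname{Cov}_B(\pi_{\exp})\le C_1SAH$$
*with probability at least $1-\delta$. Its running time is polynomial in $d$, $B$ and $\log(1/\delta)$.*

**Corollary 3.2.** *Each of the following is achieved by a Markov policy with probability at least $1-\delta$.*

1. *For $\epsilon\in(0,H]$, a pilot of $T=\widetilde O(SAH^2/\epsilon)$ episodes, followed by $N=O(SAH^3\epsilon^{-2}\log(2dM/\delta))$ episodes for RAE or $N=O(S^2AH^3\epsilon^{-2}\log(2d/\delta))$ for RFE.*
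2. *Coverage (1), for any $\Gamma\ge C_1$, with $T=\widetilde O(1+H/(\Gamma\omega))$.*
3. *Conversion with $\Gamma=4$ and $T=\widetilde O(SAH/\omega)$, for $\omega\le1$.*

The lower bounds apply to every learner that succeeds with probability at least $1/2$ on every MDP. In the first two, assume $A\ge2$, $S\ge16$ and $H\ge4\log_2S$, and put $L=\lfloor H/4\rfloor$.

**Proposition 3.3 (Pilot).** *Let $\epsilon\le H/8$. Even for one known reward,*
$$T\ge\frac{SAH^2}{5120\,\epsilon}\qquad\text{or}\qquad N\ge A^{L-4}\,\frac{SAH^2}{5120\,\epsilon}.$$

**Proposition 3.4 (Coverage).** *If $1\le\Gamma\le A^L/200$ and $\omega\le1/(9\Gamma SA)$, then (1) requires $T\ge H/(5760\,\Gamma\omega)$.*

**Proposition 3.5 (Conversion).** *Let $A\ge2$, $S\ge8$, $\omega\le1/4$, $\Gamma\ge1$ and $H\ge2+4\ln(10\Gamma)$. Converting the equal mixture of "always play 1" and "always play 2" requires*
$$T\ge\frac{SH}{1024\,\omega\ln(10\Gamma)}.$$

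Ridel and Cohen take $\Gamma\omega=\Theta(\epsilon/(SAH^2))$, so their coverage guarantee costs $\widetilde\Theta(SAH^3/\epsilon)$ episodes. A better online subroutine can therefore save at most a factor $SH$ in their pilot, up to logarithms. Saving the last factor $H$ requires a different guarantee, and no further polynomial saving is possible.

### 3.2 Algorithm overview

**Step 1: Exploration.** As in Ridel and Cohen, each triple carries a reward inversely proportional to its visits. We treat these rewards as stopping rates and maximize the probability of halting, which keeps all values in $[0,1]$. Periodically discounting old visits removes a logarithm from the coverage.

**Step 2: Cloning.** We run the mixture of the iterates with stopping and return the empirical action frequencies.

**Step 3: Estimation.** We sample from the resulting policy and plan in the empirical MDP.

### 3.3 Main idea: local tests and a global budget

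The rewards in Step 1 depend on the data, so the empirical model may underestimate their values. Confidence sets that hold for all value functions prevent this, but they cost a factor $S$.

Our rewards and sample sizes change only logarithmically often per triple, so the whole run has a description of $\widetilde O(d)$ bits. The profile argument of Zhang et al. (2024) then bounds the *total* overfitting over all triples by $\widetilde O(d)$. This does not give optimism, because the overfitting could be concentrated on one important triple.

We locate it by giving each triple a holdout sample, which is consulted only to decide whether to double that triple's bonus. Each holdout then reveals few bits and stays accurate, a principle from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015). The tests give optimism, and the global budget bounds the sum of the bonuses.

The holdout must not influence visit counts. We therefore count visits on *scout* episodes and store transitions from separate *replay* episodes. Chen and Zhang (2026) also use replay to obtain fresh samples. Bonuses of order $1/n$ for pure exploration are due to Ménard et al. (2021).

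## 4. Exploration policy creation

Set $\ell=\lceil C_0\ln(2dB/\delta)\rceil$, $R=B\ell^3$ and $z_0=64\ell^2$. The constant $C_0$ is large enough that
$$\ell\ge800,\qquad 2R+1\le2^\ell,\qquad 11de^{-\ell}\le\delta.$$
For $u\ge1$, let $\langle u\rangle$ be the largest power of two not exceeding $u$.

> **Algorithm 1: Create a Markov exploration policy**
>
> Initialize $m(x)=0$, $w(x)=1$, $z(x)=z_0$, and an empty sample list for each $x$.
>
> For $t=1,\dots,R$:
>
> 1. Set $\lambda_t(x)=1/\langle w(x)\rangle$. Set $n_t(x)=\langle m(x)\rangle$ if $m(x)\ge5\ell$, and $n_t(x)=0$ otherwise.
> 2. For $n_t(x)>0$, let $\widehat P_x$ (working) and $\widetilde P_x$ (holdout) be the empirical distributions of the first $n_t(x)$ odd-numbered and even-numbered list entries, respectively. Abort if a list is too short.
> 3. Set $U_{H+1}=0$. For $h=H,\dots,1$, process each $x$ at step $h$. If $n_t(x)=0$, set $Q(x)=1$. Otherwise:
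>    - put $q=\widehat P_xU_{h+1}$, $D=U_{h+1}-q$ and $\xi=D-D^2/8$;
>    - while $\widetilde P_x\xi>z(x)/n_t(x)$, double $z(x)$;
>    - set $Q(x)=\min\{1,\ \lambda_t(x)+q+4z(x)/n_t(x)\}$.
>
>    Then set $U_h(s)=\max_aQ(s,a,h)$. Let $\pi_t$ be greedy for $Q$, with a fixed rule for ties.
> 4. *Scout.* Run one $\lambda_t$-stopped episode of $\pi_t$. For each visited $x$, add $1$ to $m(x)$ and $\ell^{-2}$ to $w(x)$.
> 5. *Replay.* Run 16 ordinary episodes of $\pi_t$ and append their next states to the lists.
> 6. If $B\ell^2$ divides $t$, replace $w$ by $(1+w)/2$.
>
> Let $\psi=\{x:m(x)\ge\ell^2\}$. Set $\bar\lambda(x)=\ell^2/(2m(x))$ on $\psi$ and $\bar\lambda(x)=1$ elsewhere. Run $R$ independent $\bar\lambda$-stopped episodes of the uniform mixture of $\pi_1,\dots,\pi_R$. Return their empirical action frequencies at each $(s,h)$, acting arbitrarily at unvisited states.

Write $m_t,w_t$ for the values at the start of round $t$, $m$ for the final count, and $\nu_t=\nu^{\pi_t,\lambda_t}$.

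**Analysis.** We use two lemmas, proved in Appendix A. The first bounds the halting probability of the best policy in each round.

**Lemma 4.1.** *With probability at least $1-8de^{-\ell}$, the algorithm does not abort, $m(x)\le2\sum_t\nu_t(x)+\ell$ for every $x$, and*
$$\sum_{t=1}^R\max_\pi\kappa^{\pi,\lambda_t}=O(d\ell^3).$$

The second shows that cloning loses only a constant factor when the stopping rates are large enough to pay for its estimation errors.

**Lemma 4.2.** *Fix any policy $\pi$, rates $\lambda$, and a set $\psi$ outside which $\lambda=1$. Put $\nu=\nu^{\pi,\lambda}$, and suppose $R\,\nu(x)\lambda(x)\ge100\ell$ on $\psi$. Let $\hat\pi$ be the empirical action frequencies of $R$ independent $\lambda$-stopped episodes of $\pi$. With probability at least $1-3de^{-\ell}$,*
$$\mu^{\hat\pi}(y)\ge\nu(y)/2\qquad\text{for all }y\in\psi.$$

**Proof of Proposition 3.1.** The algorithm uses $18R$ episodes, and each round takes polynomial time. Assume the event of Lemma 4.1.

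We have $\lambda_t\ge\bar\lambda$ for all $t$. Outside $\psi$, this holds because $w_t<2$ and so $\lambda_t=1$. On $\psi$, it holds because $w_t\le1+m/\ell^2\le2m/\ell^2$. Hence the $\bar\lambda$-stopped occupancy $\nu$ of the mixture satisfies, on $\psi$,
$$R\nu\ge\sum_t\nu_t\ge m/4,\qquad R\nu\bar\lambda\ge\ell^2/8\ge100\ell.\tag{2}$$
Lemma 4.2 gives $\mu\ge m/(8R)$ on $\psi$. Thus $m\le\ell^2+8R\mu$ everywhere.

A scout visit adds $\ell^{-2}$ to $w-1$, and this contribution halves every $B\ell^2$ rounds. It therefore adds at most $2B$ to $\sum_t(w_t-1)$, so
$$\bar w:=\frac1R\sum_tw_t\le1+\frac{2m}{\ell^3}\le18\max\{1,B\mu\}.\tag{3}$$

For a fixed trajectory, put $Y(w)=\sum_h1/w(x_h)$ and $\phi(w)=Y(w)/(1+Y(w))$. The function $1/Y$ is concave, being a multiple of a harmonic mean, and $u\mapsto1/(1+u)$ is convex and decreasing. Hence $\phi$ is convex. Since $\lambda_t\ge1/w_t$,
$$1-\prod_h\bigl(1-\lambda_t(x_h)\bigr)\ge1-e^{-Y(w_t)}\ge\phi(w_t).$$
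For every $\pi$, Jensen's inequality and Lemma 4.1 now give $\mathbb E_\pi\phi(\bar w)\le R^{-1}\sum_t\kappa^{\pi,\lambda_t}=O(d/B)$. By (3),
$$\phi(\bar w)\ge\frac12\min\{1,Y(\bar w)\}\ge\frac1{36B}\min\Bigl\{B,\sum_h\frac1{\mu(x_h)}\Bigr\}.$$
Therefore $\operatorname{Cov}_B=O(d)$, with failure probability at most $11de^{-\ell}\le\delta$. ∎

## 5. Dynamics and Policy Estimation

Clipped coverage suffices for planning at the optimal rate. Let
$$K=C_1d,\quad B=\lceil4HK/\epsilon\rceil,\quad\eta=\frac{\epsilon}{16H},\quad N_0=\lceil3uK/\eta^2\rceil,$$
where $u=\ln(8dM/\delta)$ for RAE and $u=2S\ln(8dS/\delta)$ for RFE.

Run $\pi_{\exp}$ for $9N_0$ episodes. Let $n(x)$ count the visits to $x$ in the first $N_0$ episodes, and reset it to zero if it is below $3u$. Estimate $P_x$ from the first $n(x)$ visits in the remaining episodes, aborting if there are too few. Use a fixed distribution when $n(x)=0$. For each reward, return the greedy optimal policy of this empirical MDP.

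**Theorem 5.1.** *If $\epsilon\le H$ and $\operatorname{Cov}_B(\pi_{\exp})\le K$, then with probability at least $1-\delta$ all returned policies are $\epsilon$-optimal.*

The proof applies the total-variance argument (Azar et al., 2013) up to the step where clipping occurs. It is in Appendix B, together with the proof of Corollary 3.2.

## 6. Lower bounds for exploration policy creation

Propositions 3.3 and 3.4 share a construction. A waiting state and a binary tree, as in Domingues et al. (2021) and Ridel and Cohen, offer $\Omega(SAH)$ choices. One choice opens a door with probability $\alpha$, and behind the door is a standard combination lock. A pilot much shorter than $SAH/\alpha$ is unlikely to see the door, so its output knows nothing about the combination.

For planning, a missed door matters when $\alpha\gtrsim\epsilon/H$. In (1), it is charged once for every step spent behind the lock, so it matters when $\alpha\gtrsim\Gamma SA\omega$. At the parameters of Ridel and Cohen the latter threshold is $\epsilon/H^2$, which explains the factor $H$ between the two bounds.

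Proposition 3.5 adapts the rare-state device of Rajaraman et al. (2020) from imitation learning. Each trajectory has a hidden, persistent label that determines the safe action. The mixture guesses the label once, whereas a Markov policy must guess again at every unfamiliar state. Appendix C contains the proofs.

## 7. Conclusion

Up to logarithms, the shortest pilot that avoids an exponential sampling phase has $SAH^2/\epsilon$ episodes, and the coverage guarantee of Ridel and Cohen costs $H/\omega$. Requiring a Markov output adds at most logarithmic factors to either cost, although converting an arbitrary mixture is more expensive. The exact logarithmic factors, and the dependence of conversion on $A$, remain open.

## A. Omitted details for Section 4

### A.1 The good event

For each $x$, draw in advance an infinite i.i.d. sequence from $P_x$. The $i$-th replay visit to $x$ uses its $i$-th entry. Scouts use separate randomness.

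Define the *ideal run* by letting line 2 read these sequences whether or not the entries have been collected. Replay trajectories have no effect on the ideal run, and the real run agrees with it until an abort. We establish four events, the last three for the ideal run.

**(E1) The real run does not abort.** Let $\Sigma_t(x)=\sum_{i<t}\nu_i(x)$. A replay in round $i$ visits $x$ with probability at least $\nu_i(x)$. Apply Lemma D.1(a) up to the first abort. Except with probability $2de^{-\ell}$, we always have $m_t\le2\Sigma_t+\ell$, and each list has length at least
$$8\Sigma_t-\ell\ge4m_t-5\ell.$$
This is at least $2m_t$ when $m_t\ge5\ell$, so no abort occurs.

**(E2) Scout counts concentrate.** For every $x$,
$$\frac12\sum_t\nu_t-\ell\le m\le2\sum_t\nu_t+\ell,\qquad\sum_t\frac{\nu_t}{1+m_t}\le4\ell,\qquad\sum_t\nu_t\lambda_t\le18\ell^3.$$
To prove this, let $I_t$ indicate a scout visit to $x$. Then $\sum_tI_t/(1+m_t)\le1+\ln R\le\ell$. Each visit increases $\ln w$ by at least $1/(2\ell^2w_t)\ge\lambda_t/(4\ell^2)$. Line 6 is executed $\ell$ times, so these increases total at most $\ln(1+R)+\ell\ln2\le2\ell$. Hence $\sum_tI_t\lambda_t\le8\ell^3$.

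Now condition on the sample sequences and apply Lemma D.1(a) to $I_t$, $I_t/(1+m_t)$ and $I_t\lambda_t$. The total failure probability is at most $4de^{-\ell}$.

**(E3) Every holdout is accurate.** Whenever $n=n_t(x)>0$, the functions in line 3 satisfy
$$|(\widetilde P_x-P_x)\xi|\le\tfrac1{16}P_x(D^2)+z_0/n.\tag{4}$$
Let $z_t(x)$ be the value of $z(x)$ after the tests of round $t$. Since $\xi\le1$, a doubling requires $z(x)<R$. There are thus at most $\ell$ doublings, and at most $(R+1)^\ell\le e^{\ell^2}$ possible sequences $(z_t(x))_t$.

Fix $x$ and one such sequence. Consider the ideal run in which $z_t(x)$ is prescribed by that sequence and all other triples behave as usual. This run never reads the holdout of $x$, so its $n_t(x)$, $D$ and $\xi$ are independent of that holdout. Apply Lemma D.1(b) to $\pm\xi$ with $\eta=1/32$, using $\xi^2\le2D^2$. In this run, (4) fails in a given round with probability at most $2e^{-2\ell^2}$.

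A union bound over triples, sequences and rounds gives failure probability at most $2dRe^{-\ell^2}\le de^{-\ell}$. For each $x$, the ideal run coincides with one of the prescribed runs, which proves (E3).

**(E4) Total overfitting is small.** There are numbers $Z_x\ge0$ with $\sum_xZ_x\le12d\ell^2$ such that, whenever $n=n_t(x)>0$,
$$|(\widehat P_x-P_x)U_{h+1}|\le\tfrac1{16}\operatorname{Var}_x(U_{h+1})+16Z_x/n.\tag{5}$$
Call $(\lambda_t,n_t,z_t)_{t\le R}$ the *transcript*. For each $x$, the sequences $n_t(x)$ and $z_t(x)$ change at most $\ell$ times each. The exponent of $\langle w_t(x)\rangle$ falls at most $\ell$ times, by one each time, and so rises at most $2\ell$ times. Each of the three sequences takes values in a fixed set of size at most $\ell+1$. The transcript therefore lies in a deterministic family of size at most
$$\bigl((R+1)(\ell+1)\bigr)^{5d\ell}\le e^{10d\ell^2}.$$

Fix a member of this family and compute all values from it, omitting the tests. Each $U_{h+1}$ then depends only on working samples at steps after $h$. Let $Z_x$ be the least nonnegative number satisfying (5) in all rounds. Lemma D.1(b), applied to $\pm(U_{h+1}-P_xU_{h+1})$ with $\eta=1/16$, gives
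$$\mathbb E\bigl[e^{Z_x}\mid\text{working samples at steps after }h\bigr]\le1+2R.$$
Under this conditioning, the $Z_x$ at step $h$ are independent and those at later steps are fixed. Integrating out steps $1,2,\dots,H$ in order gives $\mathbb E\exp(\sum_xZ_x)\le(1+2R)^d\le e^{d\ell}$. By Markov's inequality and a union bound over transcripts, (E4) fails with probability at most $e^{d\ell-2d\ell^2}\le e^{-\ell}$.

All four events hold with probability at least $1-8de^{-\ell}$.

### A.2 Proof of Lemma 4.1

Assume (E1)–(E4). Only the displayed bound of the lemma remains to be proved. Fix a round, and abbreviate $n=n_t(x)$, $z=z_t(x)$, $\lambda=\lambda_t(x)$ and $v=\operatorname{Var}_x(U_{h+1})$.

*The bonuses are small.* Suppose a value $z'$ is doubled. Since $P_xD=(P_x-\widehat P_x)U_{h+1}$ and $P_x(D^2)\ge v$, inequalities (4) and (5) give
$$\frac{z'}n<\widetilde P_x\xi\le P_xD-\frac{P_x(D^2)}{16}+\frac{z_0}n\le\frac{16Z_x+z_0}n.$$
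Thus $z\le2z_0+32Z_x$ in every round. Define
$$e_t(x)=\frac{16z_0+288Z_x}{1+m_t(x)}.$$
If $n>0$, then $2n\ge1+m_t(x)$, so $(4z+16Z_x)/n\le e_t(x)$. If $n=0$, then $e_t(x)\ge1$.

*The values are optimistic up to a factor of two.* The maximal halting probability satisfies $W_{H+1}=0$ and
$$W_h(s)=\max_a\{\lambda+(1-\lambda)P_xW_{h+1}\}.$$
Let $g(u)=2u-u^2/2$, so that $1\le g'\le2$ on $[0,1]$. We prove $g(U_h)\ge W_h$ by backward induction, comparing the two sides action by action.

If $Q(x)=1$, then $g(Q(x))\ge1$, which suffices. Otherwise $n>0$, and the termination of the test together with (4) gives $P_xD\le P_x(D^2)/4+2z/n$. Hence
$$P_xg(U_{h+1})=g(q)+g'(q)P_xD-\tfrac12P_x(D^2)\le g(q)+4z/n.$$
It follows that
$$g(Q(x))\ge g(q)+\lambda+4z/n\ge\lambda+P_xW_{h+1},$$
which completes the induction. In particular,
$$\max_\pi\kappa^{\pi,\lambda_t}\le2\,\mathbb E_{s_1}U_1(s_1).\tag{6}$$

*The values are bounded along the scout.* Let $f(u)=u+u^2$. On $[0,1]$ it is increasing, 3-Lipschitz and at most 2, and $P_xf(U_{h+1})=f(P_xU_{h+1})+v$. For $n>0$, inequality (5) gives $Q(x)\le P_xU_{h+1}+v/16+\lambda+e_t(x)$. Therefore
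$$f(Q(x))\le P_xf(U_{h+1})+3\lambda+3e_t(x).$$
This also holds for $n=0$, since then $e_t(x)\ge1$. Using $f(Q)\le2\lambda+(1-\lambda)f(Q)$, we obtain
$$f(Q(x))\le(1-\lambda)P_xf(U_{h+1})+5\lambda+3e_t(x).$$
Unroll this inequality along the greedy policy, and use $U_1\le f(U_1)$ and (6):
$$\max_\pi\kappa^{\pi,\lambda_t}\le\sum_x\nu_t(x)\bigl(10\lambda_t(x)+6e_t(x)\bigr).$$
By (E2) and (E4), the sum over $t$ is at most
$$180d\ell^3+24\ell\sum_x(16z_0+288Z_x)=O(d\ell^3).\qquad∎$$

### A.3 Proof of Lemma 4.2

In this proof a state includes its time step, and $\nu(s)=\sum_a\nu(s,a)$. Define the Markov policy $\bar\pi(a\mid s)=\nu(s,a)/\nu(s)$, arbitrarily where $\nu(s)=0$. Induction on the step shows that its $\lambda$-stopped occupancy is also $\nu$.

Let $\hat\nu$ be the empirical stopped occupancy. Put $\zeta=\hat\nu/\nu-1$ on triples and states with positive $\nu$. By the multiplicative Chernoff bound, except with probability $2de^{-\ell}$,
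$$\zeta(x)^2\le\frac{3\ell}{R\nu(x)}\le0.03\,\lambda(x)\qquad\text{for all }x\in\psi.\tag{7}$$
In particular, $|\zeta(x)|\le0.18$ on $\psi$.

Fix $y\in\psi$ at step $k$. Let $\gamma$ be the law of $(x_1,\dots,x_k)$ in a stopped episode of $\bar\pi$, conditioned on visiting $y$. Every triple on such a path belongs to $\psi$. A change of measure gives
$$\frac{\mu^{\hat\pi}(y)}{\nu(y)}\ge\mathbb E_\gamma\left[\prod_{h\le k}\frac{1+\zeta(x_h)}{1+\zeta(s_h)}\prod_{h<k}\frac1{1-\lambda(x_h)}\right].$$
Take logarithms and apply Jensen's inequality. Use $\ln(1+u)\ge u-u^2$ for the numerators and $\ln(1+u)\le u$ for the denominators. By (7), the term $-\ln(1-\lambda(x_h))$ absorbs $\zeta(x_h)^2$ for each $h<k$. Thus
$$\ln\frac{\mu^{\hat\pi}(y)}{\nu(y)}\ge\Lambda-0.03,\qquad\Lambda:=\mathbb E_\gamma\sum_{h\le k}\bigl(\zeta(x_h)-\zeta(s_h)\bigr).\tag{8}$$

The terms of $\Lambda$ are correlated across steps, but they telescope. Let $\bar V(s)$ and $\bar Q(x)$ be the probabilities that stopped $\bar\pi$ visits $y$ when started from $s$ and $x$. Set both to zero after halting. Under $\gamma$, a triple $x$ has probability $\nu(x)\bar Q(x)/\nu(y)$, and the analogous formula holds for states. Consequently
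$$R\nu(y)\Lambda=\sum_{\text{episodes}}\ \sum_{h\le k}\bigl(\bar Q(x_h)-\bar V(s_h)\bigr).$$
Since $\bar Q(x_k)$ indicates a visit to $y$, this equals $R\nu(y)\zeta(y)-\mathcal M$, where
$$\mathcal M=\sum_{\text{episodes}}\Bigl[\bar V(s_1)-\nu(y)+\sum_{h<k}\bigl(\bar V(s_{h+1})-\bar Q(x_h)\bigr)\Bigr].$$

The increments of $\mathcal M$ involve only the initial state, the transitions and the stopping coins. They are therefore martingale differences under any sampling policy, and they lie in $[-1,1]$. Denote their conditional variances by $\sigma_0^2$ and $\sigma^2(x)$. We have $\sigma^2(x)=0$ outside $\psi$, because halting is certain there.

Under stopped $\bar\pi$, these increments are among the increments of the Doob martingale of the indicator of visiting $y$. Orthogonality gives
$$\sigma_0^2+\sum_x\nu(x)\sigma^2(x)\le\nu(y).$$
On the event (7), the predictable variation $R\sigma_0^2+R\sum_x\hat\nu(x)\sigma^2(x)$ is thus at most $2R\nu(y)$. Lemma D.1(b) with $\eta=1/10$ shows that, outside a further event of probability $e^{-\ell}$,
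$$\mathcal M\le0.2R\nu(y)+10\ell\le0.3R\nu(y).$$
Hence $\Lambda\ge-0.48$, and the right side of (8) exceeds $-\ln2$. A union bound over $y$ finishes the proof. ∎

## B. Omitted details for Section 5

### B.1 Proof of Theorem 5.1

By Lemma D.1(a), except with probability $3de^{-u}$, each count in the first batch lies between $N_0\mu/2-u$ and $2N_0\mu+u$, and each count in the second is at least $4N_0\mu-u$. The second batch then supplies all $n(x)$ samples. Since $N_0\ge8Bu$, we also have
$$n(x)\ge N_0\mu(x)/3\qquad\text{whenever }\mu(x)\ge1/B.\tag{9}$$

Condition on the first batch and generate the second from pre-drawn sequences, as in Appendix A.1. For a given reward, let $v_h\in[0,1]^S$ be the optimal empirical value divided by $H$. Put $e(x)=|(\widehat P_x-P_x)v_{h+1}|$. We claim that, except with probability $\delta/4$,
$$e(x)\le\eta\operatorname{Var}_x(v_{h+1})+\frac{u}{\eta\,n(x)}\tag{10}$$
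for all relevant rewards and all $x$ with $n(x)>0$.

For RAE, $v_{h+1}$ is independent of the samples at step $h$, so Lemma D.1(b) and a union bound apply. For RFE, put $u'=\ln(8dS/\delta)$. Bernstein's inequality gives
$$|\widehat P_x(s)-P_x(s)|\le\sqrt{2P_x(s)u'/n(x)}+u'/n(x)$$
for all $x$ and $s$. Centering $v$ and applying Cauchy–Schwarz yields
$$|(\widehat P_x-P_x)v|\le\sqrt{2Su'\operatorname{Var}_x(v)/n(x)}+Su'/n(x)$$
for every $v\in[0,1]^S$. This implies (10).

Fix the data and a deterministic Markov policy $\pi$. In a new episode, let $\tau$ be the first step at which $\sum_{h\le\tau}1/\mu(x_h)>B$, with $\tau=H+1$ if there is none. Clipped coverage gives
$$\Pr{}_\pi(\tau\le H)\le K/B,\qquad\mathbb E_\pi\sum_{h<\tau}\frac1{\mu(x_h)}\le K.$$
Moreover, (9) applies at every step before $\tau$.

Let $\mathcal E=\mathbb E_\pi\sum_{h<\tau}e(x_h)$ and $y_h=1-v_h$. Empirical optimality and nonnegativity of the reward imply $y_h(s)\le P_xy_{h+1}+e(x)$. Hence
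$$\operatorname{Var}_x(v_{h+1})\le P_x(y_{h+1}^2)-y_h(s)^2+2e(x).$$
The event $\{h<\tau\}$ is determined by $x_1,\dots,x_h$. By telescoping, the expected sum of these variances before $\tau$ is at most $1+2\mathcal E$. Now (9) and (10) give $\mathcal E\le\eta(1+2\mathcal E)+\eta$, so $\mathcal E\le4\eta$.

Finally, let $\Delta_h=V_h^\pi/H-v_h\in[-1,1]^S$. Along $\pi$ we have $\Delta_h(s)\le P_x\Delta_{h+1}+e(x)$. Unrolling until $\tau$ gives
$$\mathbb E\Delta_1(s_1)\le4\eta+K/B\le\epsilon/(2H).$$
For the greedy empirical policy, the same argument applies to $-\Delta_h$. Adding the bounds for a true optimal policy and for the greedy policy proves the theorem. ∎

### B.2 Proof of Corollary 3.2

Part 1 follows from Proposition 3.1 and Theorem 5.1, each with confidence parameter $\delta/2$.

For part 2, take $B=\lceil C_1H/(\Gamma\omega)\rceil$. Every trajectory satisfies
$$\sum_h\frac1{\mu(x_h)+\omega}\le\min\Bigl\{\frac H\omega,\sum_h\frac1{\mu(x_h)}\Bigr\}\le\frac\Gamma{C_1}\min\Bigl\{B,\sum_h\frac1{\mu(x_h)}\Bigr\}.$$
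Taking expectations and applying Proposition 3.1 proves (1).

For part 3, run Algorithm 1 with $B=\lceil36d/\omega\rceil$ and $\pi_t=\pi$ in all rounds, skipping lines 2, 3 and 5. Event (E2) and inequality (2) do not depend on how $\pi_t$ is chosen. They give $\sum_t\kappa^{\pi,\lambda_t}\le18d\ell^3$ and the hypothesis of Lemma 4.2. If $\mu^\pi(y)\ge\omega$, then
$$\sum_t\nu_t(y)\ge R\mu^\pi(y)-18d\ell^3\ge R\mu^\pi(y)/2\ge18d\ell^3.$$
Thus $y\in\psi$ by (E2), and Lemma 4.2 gives $\mu(y)\ge\mu^\pi(y)/4$. ∎

## C. Exploration policy lower bounds

### C.1 A hidden door

Let $k$ be the largest power of two with $2k+2\le S$, so that $k\ge S/8$. Use a waiting state, a binary tree with $k$ leaves, a lock state and an absorbing sink. Any remaining states are unreachable.

Episodes begin at the waiting state. Action 1 stays there and every other action moves to the root, except that departure is forced at step $L$. In the tree, action 1 moves left and every other action moves right. Since $\log_2(2k)\le L$, a leaf is reached by step $2L$.

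An *arm* is a reachable triple whose state is a leaf. Each episode pulls exactly one of the $J=LkA\ge d/64$ arms. Given an arm $j$, a code $\theta\in[A]^L$ and $\alpha\in(0,1]$, define $P^{j,\theta}$ as follows.

- Arm $j$ leads to the lock with probability $\alpha$ and otherwise to the sink. All other arms lead to the sink.
- At step $2L+i$, for $1\le i\le L$, action $\theta_i$ keeps the agent at the lock and every other action leads to the sink.
- At all other steps, the lock leads to itself.

An episode *passes* if it is at the lock at step $3L+1$. It then stays there for the remaining $H-3L\ge H/4$ steps. The best policy passes with probability $\alpha$.

Draw $j$ and $\theta$ uniformly and independently. Let $P^0$ be the MDP in which every arm leads to the sink.

**Lemma C.1.** *Pilots of length $T$ on $P^0$ and $P^{j,\theta}$ can be coupled to agree except with probability $\alpha T/J$. For $0\le i\le L$, a policy independent of $(j,\theta)$ is at the lock at step $2L+i+1$ with average probability $\alpha A^{-i}/J$.*

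*Proof.* The pilot on $P^0$ is independent of $j$, so it pulls $j$ on average $T/J$ times. Attach an independent coin of bias $\alpha$ to each such pull. The pilots agree unless a coin succeeds.

For the second claim, the policy selects arm $j$ with probability $1/J$. Each digit of the code is independent of the history before it is tested, and so is guessed with probability $1/A$. ∎

### C.2 Proof of Proposition 3.3

Take $\alpha=8\epsilon/H$. Give reward 1 at the lock after step $3L$, and reward 0 elsewhere. The optimal value is at least $2\epsilon$, so an $\epsilon$-optimal policy must pass with probability at least $\alpha/2$.

Suppose both claimed bounds fail. Then $T\le J/(10\alpha)$ and $N\le A^{L-4}J/(10\alpha)$.

Consider a modified experiment. The pilot runs on $P^0$. The sampling phase runs on $P^{j,\theta}$, except that the lock always leads to the sink at step $3L-3$. By Lemma C.1 with $i=L-4$, the real and modified experiments can be coupled to agree except with probability $1/10+1/10$.

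The modified experiment does not use the last four digits of $\theta$. Its final policy therefore passes in $P^{j,\theta}$ with expected probability at most $\alpha A^{-4}\le\alpha/16$. By Markov's inequality, that policy is $\epsilon$-optimal with probability at most $1/8$. The real success probability, averaged over $(j,\theta)$, is at most $1/5+1/8<1/2$. ∎

### C.3 Proof of Proposition 3.4

Take $\alpha=9\Gamma SA\omega\le1$. If the claimed bound fails, then $T\le J/(10\alpha)$. Except with probability $1/10$, the learner thus returns the policy it would return on $P^0$.

Let $p$ be the probability that this policy passes in $P^{j,\theta}$. By Lemma C.1 and $H\ge16$,
$$\Pr(p>\omega)\le\frac{\alpha A^{-L}}{J\omega}\le\frac{576\,\Gamma}{HA^L}\le0.18.$$
If $p\le\omega$, every lock triple after step $3L$ has occupancy at most $\omega$. The policy that pulls $j$ and plays $\theta$ then makes the sum in (1) at least
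$$\frac H4\cdot\frac\alpha{2\omega}=\frac98\Gamma SAH.$$
The average success probability is therefore at most $0.28<1/2$. ∎

### C.4 Proof of Proposition 3.5

Let $b=\lfloor(S-3)/2\rfloor\ge S/4$ and $\rho=4\ln(10\Gamma)/(H-2)\le1$. Use an absorbing sink, two hubs labeled 1 and 2, and $2b$ rare states. Independently at each step $h=2,\dots,H-1$, give label 1 to a uniformly random half of the rare states and label 2 to the rest.

An episode starts at each hub with probability $2\omega$, and otherwise at the sink. At a state labeled $i$, every action other than $i$ leads to the sink. Action $i$ leads to hub $i$ with probability $1-\rho$, and otherwise to a uniformly chosen rare state labeled $i$ at the next step. From step $H-1$ onward, it always leads to hub $i$.

Let $y_i=(\text{hub }i,\text{ action }i,H)$. The given mixture visits each $y_i$ with probability $\omega$.

For the returned Markov policy, let $p_h^i$ be its average probability of playing $i$ on the rare states labeled $i$ at step $h$. Then $\mu(y_i)\le2\omega\prod_{h=2}^{H-1}(1-\rho+\rho p_h^i)$. By the arithmetic–geometric mean inequality,
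$$\sqrt{\mu(y_1)\mu(y_2)}\le2\omega\prod_{h=2}^{H-1}\Bigl(1-\rho+\rho\,\frac{p_h^1+p_h^2}2\Bigr).\tag{11}$$

Condition on the learner's data and randomness, and on the labels of all states it visited. The likelihood is the same for every consistent labeling. The labelings therefore remain independent across steps and uniform subject to the revealed labels.

Suppose $k_h$ distinct rare states were visited at step $h$. They contribute at most $k_h$ to $b(p_h^1+p_h^2)$. Each unvisited state has either label with probability at most $b/(2b-k_h)$, so the unvisited states together contribute at most $b$ in expectation. Hence the conditional mean of $p_h^1+p_h^2$ is at most $1+k_h/b$. The conditional mean of the right side of (11) is then at most
$$2\omega\exp\Bigl(-\frac\rho2\sum_{h=2}^{H-1}(1-k_h/b)\Bigr).\tag{12}$$

If the claimed bound fails, then $T\le b/(32\omega\rho)$. An episode visits a rare state at a given step with probability at most $4\omega\rho$, so $\mathbb Ek_h\le b/8$. With probability at least $3/4$, we therefore have $\sum_hk_h\le b(H-2)/2$. On this event, (12) is at most
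$$2\omega e^{-\rho(H-2)/4}=\frac{\omega}{5\Gamma}.$$
Success requires $\sqrt{\mu(y_1)\mu(y_2)}\ge\omega/\Gamma$. By Markov's inequality, its probability averaged over the labelings is at most $1/4+1/5<1/2$. ∎

## D. Additional lemmas

We use the following standard inequalities. Write $\mathbb E_{i-1}$ for conditional expectation given the past.

**Lemma D.1.** *Let $u,\eta>0$.*

*(a) For adapted $Y_i\in[0,1]$, each of the inequalities*
$$\sum_{i\le k}Y_i\le2\sum_{i\le k}\mathbb E_{i-1}Y_i+u,\qquad\sum_{i\le k}\mathbb E_{i-1}Y_i\le2\sum_{i\le k}Y_i+2u$$
*holds for all $k$ simultaneously with probability at least $1-e^{-u}$.*

*(b) For adapted $\xi_1,\dots,\xi_n$ with $|\eta\xi_i|\le1$,*
$$\mathbb E\exp\Bigl(\eta\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)-\eta^2\sum_i\mathbb E_{i-1}\xi_i^2\Bigr)\le1.$$
*In particular, $\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)\le\eta\sum_i\mathbb E_{i-1}\xi_i^2+u/\eta$ with probability at least $1-e^{-u}$.*

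*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Thus $\exp\sum_i(Y_i-2\mathbb E_{i-1}Y_i)$ and $\exp\sum_i(\mathbb E_{i-1}Y_i/2-Y_i)$ are supermartingales, and Ville's inequality gives (a). For (b), use $e^y\le1+y+y^2$ on $[-1,1]$, take successive conditional expectations, and apply Markov's inequality. ∎
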